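# Near-Optimal Adaptive Sampling for Discovery under Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

In Adaptive Sampling for Discovery (ASD), a policy labels points of a large pool, each at most once, and tries to collect the largest responses. Published guarantees treat one structure at a time and do not say how far a policy is from the best one. We give a single posterior-sampling policy that competes with the Bayes-optimal policy for every prior, every observation model and all budgets at once. On a pool of size $n$, the expected maximum of its regret curve up to any time $T$ is $O(H(V+1)\log^6 n+\sqrt{HT})$. Here $V$ is the smallest value achievable by any policy and $H$ is the metric entropy of the model. For policies that draw polynomially many posterior samples, the factor $H$ is optimal up to logarithms. We also show that such policies have no comparable guarantee for the regret at a single budget.

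## 1 Introduction

A screening campaign tests candidates one at a time, and a good candidate counts only once. Xu, Shim, Tewari and Zimmerman [1] formalized this problem as ASD. They proposed information-directed sampling (IDS) [2] for it and studied the information ratio in linear, low-rank and graph models. They closed by asking for frequentist guarantees and for a policy that extends to richer models, such as neural networks. We study the general form of their question: is there one tractable rule that discovers well whenever *some* policy does?

**Multi-arm bandit.** For independent arms, Guha and Munagala [3] approximate the Bayes-optimal reward, and Sellke and Valiant [4] show that Thompson sampling is 2-competitive for mistakes. For general structures, the decision-estimation coefficient [5] controls minimax regret up to an estimation term. These results concern arms that can be replayed. In ASD, informative points are used up, and the value that a new point must beat changes as the pool shrinks.

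**Other related literature.** Selection without repetition has been analyzed for kernel models [6] and block models [7]. Active search approximates the Bayes-optimal policy by lookahead, and Jiang et al. [8] show that its reward has no efficient constant-factor approximation. The closest positive results are the greedy policies for Bayesian active learning in [9, 10]. They are competitive for arbitrary finite priors, but they identify a fixed target using tests of known cost. In ASD, both the target and the cost of a test depend on the unknown parameter and on time.

**Main contributions.** We propose IDS with memory. Instead of minimizing the current information ratio, it gives each point a weight that grows exponentially in the point's accumulated inverse ratio. Theorem 1 bounds its regret curve in terms of that of any other policy, with no assumption on the information ratio. Corollary 1 is a frequentist version, and Theorem 2 gives the lower bounds. We also show that the IDS of [1] can have linear regret on easy problems, and that not knowing the budget has a polynomial price in ASD.

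The weight update is borrowed from online set cover [11], and pricing by the gradient of a norm follows [12, 13]. Running a competing policy under a reference model is the standard lower-bound device of [5]. Our proof combines these tools by treating the points labeled by the optimal policy as an unknown cover.

## 2 Formulation

**Notations.** We write $a_+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Logarithms are natural.

**Adaptive sampling for discovery.** The pool $S$ has $n\ge3$ points, and a parameter $\theta$ is drawn from a prior $\phi$. Given $\theta$, the points carry independent observations $O_x\sim P_{\theta,x}$, whose laws have a common dominating measure. Each $O_x$ contains a label $Y_x\in[0,1]$ with mean $f_\theta(x)$. It may also contain side information, as in the graph model of [1].

At step $t$ a policy picks $X_t\in S_t=S\setminus\{X_1,\dots,X_{t-1}\}$ and sees $O_{X_t}$. Let $\mathcal F_t$ be the history before step $t$, including the policy's earlier random draws, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The regret of a set $A$ is
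$$R(A)=\max_{|B|=|A|}\sum_{x\in B}f_\theta(x)-\sum_{x\in A}f_\theta(x),$$
and $R_t=R(\{X_1,\dots,X_t\})$. Taking infima over all policies, define
$$\mathrm{OPT}(T)=\inf\mathbb E R_T,\qquad V(T)=\inf\mathbb E\max_{t\le T}R_t .$$
We call $\max_{t\le T}R_t$ the *peak regret*. It bounds the loss of a campaign that may be stopped at any time up to $T$. For $q\in(0,1]$, let $V_q(T)$ be the second infimum when each observation is shown to the policy only with probability $q$, independently. Thus $V_1=V$.

**Assumption 1 (Entropy).** Let $\varepsilon=n^{-10}$ and $H\ge1$. There are a set $\mathcal N$ of at most $e^H$ parameters and a map $\theta\mapsto\hat\theta\in\mathcal N$ such that $\max_x\mathrm{TV}(P_{\theta,x},P_{\hat\theta,x})\le\varepsilon$ with prior probability at least $1-\varepsilon$.

For a prior on a finite set $\Theta$, one can take $H=\max\{1,\log|\Theta|\}$. If the observations are Bernoulli labels whose means are $L$-Lipschitz in $\theta\in[-1,1]^d$, then $H\lesssim d\log(nd(1+L))$. This covers logistic regression and neural networks with bounded weights.

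**Connections to bandit problem.** A bandit is a pool with $T$ copies of each arm. There $R_t$ is nondecreasing, so $V(T)=\mathrm{OPT}(T)$. In general ASD, a good regret curve cannot be assembled from good fixed-budget policies.

**Proposition 1 (No doubling trick).** *For arbitrarily large $T$ there is a problem with $|\Theta|\le T^3$ such that $\mathrm{OPT}(t)\lesssim\sqrt T\log T$ for every $t\le T$, but $V(T)\gtrsim T^{2/3}/\log T$.*

**Compared with IDS.** The policy of [1] minimizes the $\lambda$-th power of the expected instant regret divided by the information gain about the top points. Its instant regret is $\max_{x\in S_t}f_\theta(x)-f_\theta(X_t)$. The sum of these terms dominates the peak regret, so every bound proved by summing them is also a bound on $V(T)$. However, $V(T)$ can be far smaller than the regret of that policy.

**Proposition 2.** *For every $T\ge4$ there is a noiseless problem with $|\Theta|=T^2$ and $V(T)\le1/2$ on which the IDS of [1] has $\mathbb ER_T\ge\frac{T-1}{2\max\{1,\lambda\}}-\frac12$. Thompson sampling has $\mathbb ER_T\ge T/2-1$ on the same problem.*

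## 3 Information-directed Sampling with Memory and Generic Regret Bound

**Instant regret.** The *deficit* and *surplus* of a set $A$ at a level $v$ are
$$D(A,v)=\sum_{x\in A}(v-f_\theta(x))_+,\qquad U(A,v)=\sum_{x\notin A}(f_\theta(x)-v)_+ .$$
For every $v$,
$$\min\{D(A,v),U(A,v)\}\le R(A)\le D(A,v)+U(A,v).\tag{1}$$
Indeed, if $A^*$ is a best set of size $|A|$, then $R(A)=\sum_{A^*\setminus A}(f_\theta-v)+\sum_{A\setminus A^*}(v-f_\theta)$. This gives the upper bound, with equality when $v$ is the $|A|$-th largest value of $f_\theta$. The lower bound follows because $D$ increases and $U$ decreases in $v$.

From now on, levels range over $\{0,1/n,\dots,1\}$, and $p=\lceil\log(n+1)\rceil$. Write $D_t(v)$ and $U_t(v)$ for the values at $A=S\setminus S_t$. A level is *open* at step $t$ if $U_t(v)\ge D_t(v)+p$. A closed level stays closed. Define
$$z_t(v)=p+\sum_{s<t}\mathbf 1\{v\text{ open at }s\}\,(v-f_\theta(X_s))_+,$$
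$$\lambda_t(v)=\mathbf 1\{v\text{ open at }t\}\Big(\frac{z_t(v)}{\|z_t\|_p}\Big)^{p-1},\qquad c_t(x)=\sum_v\lambda_t(v)(v-f_\theta(x))_+ .$$
The quantity $c_t(x)$ is our instant regret. All these quantities can be evaluated at any parameter, which we indicate by a superscript.

**Information gain.** At step $t$, draw $M=n^4$ independent posterior samples $\theta_1,\dots,\theta_M$. Write $f_i=f_{\theta_i}$, let $\bar f$ be the average of the $f_i$, and put
$$\Delta_t(x)=\frac1M\sum_i c_t^{\theta_i}(x),\qquad s_t(x)=\frac1M\sum_i|f_i(x)-\bar f(x)| .$$
We weight each pair $(i,v)$ inversely to the mass at or above its level:
$$\mu_i(v)=\frac{\lambda_t^{\theta_i}(v)}{M},\qquad m(v)=\sum_i\sum_{v'\ge v}\mu_i(v'),\qquad w_i(v)=\frac{\mu_i(v)}{m(v)} .$$
Sums over $(i,v)$ include only pairs with $\mu_i(v)>0$. Let $d_x(\theta,\theta')=1-\int\sqrt{dP_{\theta,x}\,dP_{\theta',x}}$ be the squared Hellinger distance, and define
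$$g_t(x)=\sum_{i,v}w_i(v)\Bigg[\frac1{HM}\sum_{j}d_x(\theta_i,\theta_j)+\frac{|f_i(x)-v|}{U_t^{\theta_i}(v)}\Bigg].$$
The first term measures how well $x$ tests the sample $\theta_i$. The second measures progress toward closing the level $v$.

**Algorithm 1 (IDS with memory).** Set $y_1(x)=1/n$ for all $x$. For $t=1,2,\dots,n$:

1. Draw the samples and compute $\Delta_t,s_t,g_t$ on $S_t$.
2. *Direct step.* If some $x\in S_t$ has $\Delta_t(x)\le20s_t(x)$, label it and keep $y_{t+1}=y_t$.
3. *Covering step.* Otherwise let $\delta_t=\min_{x\in S_t}\Delta_t(x)$, and for $x\in S_t$ set
$$y_{t+1}(x)=y_t(x)\exp\Big(\eta_t\frac{g_t(x)}{\Delta_t(x)}\Big),$$
where $\eta_t>0$ solves $\sum_{x\in S_t}(y_{t+1}(x)-y_t(x))\Delta_t(x)=\delta_t$. Label $x$ with probability $y_{t+1}(x)-y_t(x)$. With the remaining probability, label a minimizer of $\Delta_t$.

In a covering step $\Delta_t>0$ on $S_t$, which forces $g_t>0$, so $\eta_t$ exists and is unique. The increments of $y$ sum to at most one because $\Delta_t\ge\delta_t$. A step needs polynomially many samples and evaluations of $f$ and $d_x$, and one monotone scalar equation. The algorithm uses neither lookahead nor a budget.

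**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies, for all $T\le n$ and all $q\in(0,1]$,*
$$\mathbb E\max_{t\le T}R_t\ \lesssim\ (1+qH)\,\big(V_q(T)+1\big)\log^6n+\sqrt{HT}.$$
*If $|\Theta|\le e^H$ and the labels are noiseless, the term $\sqrt{HT}$ can be dropped.*

With $q=1$, the algorithm is within a factor $O(H\log^6n)$ of the optimal policy, up to the additive terms. With $q=1/H$, the factor is polylogarithmic against every policy that sees a $1/H$ fraction of its observations.

**Corollary 1 (Frequentist regret).** *Let $\Theta$ be an explicitly given finite class, let $H=\max\{1,\log|\Theta|\}$, and let $V^*=\inf\max_\theta\mathbb E_\theta\max_{t\le T}R_t$. There is a policy running in time polynomial in $n$ and $|\Theta|$ with*
$$\max_\theta\mathbb E_\theta\max_{t\le T}R_t\lesssim H(V^*+1)\log^6n+\sqrt{HT}.$$

## 4 Bounding the Regret by That of Any Policy

Theorem 1 rests on five lemmas. They are proved in Appendix B and combined in Appendix C. The first shows that the instant regrets control the whole curve.

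**Lemma 1.** *For every parameter and every sequence of labeled points:*

1. $\max_{t\le T}R_t\le2e\sum_{t\le T}c_t(X_t)+2ep+2$.
2. $\sum_v\lambda_t(v)\le e$ *and* $\sum_v\max_t\lambda_t(v)\lesssim\log^2n$.
3. *If $\lambda_t(v)>0$, then $\log(1/\lambda_t(v))\lesssim\log^2n$.*

Fix $T$, $q$ and a competing policy $\mathcal B$ that labels $T$ points and sees each observation with probability $q$. Run it on the same $\theta$ and the same $(O_x)$ as Algorithm 1, with independent internal randomness. Let $R^*$ be its peak regret.

At our step $t\le T$, put $h=T-t+1$. At least $h$ of the points chosen by $\mathcal B$ lie in $S_t$. Let $x_1,\dots,x_h$ be the first $h$ of them, in order. For a level $v$ that is open at step $t$, call $x_k$ *early for $(t,v)$* if
$$\sum_{l<k}|f_\theta(x_l)-v|\le U_t(v)/2 .$$
Given $\mathcal F_t$, this experiment makes sense under any parameter $\vartheta$. We feed $\mathcal B$ the recorded observations outside $S_t$ and fresh observations from $P_{\vartheta,x}$ inside $S_t$, and we use $\vartheta$ in the definition of "early". For $x\in S_t$, define
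$$u_t^\vartheta(x)=\sum_v\lambda_t^\vartheta(v)\,(v-f_\vartheta(x))_+\;\mathbb P_\vartheta\big(x\text{ is early for }(t,v)\big)\in[0,e].$$
This is the price that $\mathcal B$ pays at $x$. Let $\mathcal F_t^+$ consist of $\mathcal F_t$, the samples of step $t$, and $X_t$.

**Lemma 2.** *Let $\alpha_t(x)\ge0$ be $\mathcal F_t^+$-measurable, and suppose that $\sum_{t\le T}\alpha_t(x)\le A$ for all $x$, where $A$ is deterministic. Then*
$$\mathbb E\sum_{t\le T}\sum_{x\in S_t}\alpha_t(x)u_t^\theta(x)\lesssim A\,(\mathbb ER^*+1)\log^2n .$$

The next lemma is the main step. Until $\mathcal B$ has collected information, it pays the same prices as we do. So either it pays them for all $h$ steps, or it pays for points whose weights we are raising.

**Lemma 3.** *In a covering step, $\hat u_t=\frac1M\sum_iu_t^{\theta_i}$ satisfies*
$$\sum_{x\in S_t}\Big(\frac{g_t(x)}{\Delta_t(x)}+\frac1{h\delta_t}\Big)\hat u_t(x)\ \ge\ \frac1{128(1+2qH)} .$$

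On the other hand, the weights never sit on much unused information, because we have been sampling according to them.

**Lemma 4.** *Let $G_t=\sum_{x\in S_t}y_{t+1}(x)g_t(x)$. There is an absolute constant $C$ such that $\mathbb P(G_t>C\log^3n)\le9/n$ for every $t$.*

Finally, direct steps are paid for by the information that they yield.

**Lemma 5.** *$\mathbb E\sum_{t\le T}s_t(X_t)\lesssim\sqrt{HT}$. If $|\Theta|\le e^H$ and the labels are noiseless, the left side is $\lesssim H$.*

## 5 Lower Bounds for Efficient Policies

A *posterior oracle* takes a list of at most $T$ distinct points with real or hypothetical observations. It returns a sample $\theta$ from the corresponding posterior, together with all the laws $P_{\theta,x}$. A *$Q$-query policy* knows $n$, $T$ and a bound on $\log|\Theta|$, and it accesses the prior through at most $Q$ oracle calls. Its computation is otherwise unlimited. Algorithm 1 is an $n^5$-query policy.

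**Theorem 2.** *There is an absolute constant $C$ such that the following holds for every $Q$-query policy with $Q\ge T\ge C\log Q$ and $T\ge2$.*

*(a) Let $H\ge C\log Q$, and let $k$ be an integer with $C\log Q\le k\le T$. There is a problem with $n\le10T^2$, $\log|\Theta|\le H$ and $V(T)\le k+1$ on which*
$$\mathbb ER_T\gtrsim\min\{T,\ Hk/\log Q\}.$$

*(b) There is a problem with $n\le10T^2$, $\log|\Theta|\le C\log Q$ and $\mathrm{OPT}(T)\le1$ on which $\mathbb ER_T\gtrsim T$.*

For polynomial $Q$, part (a) matches Theorem 1 up to logarithms in the range $\sqrt{T/H}\le k\le T/H$. Part (b) shows that $V(T)$ cannot be replaced by $\mathrm{OPT}(T)$ in Theorem 1, even for a policy that knows $T$ and is judged only by $R_T$. Neither part needs a complexity assumption.

## 6 Discussion

One policy approximates the optimal peak regret of ASD under every prior, and the entropy is the right approximation factor. Several questions remain. We have not determined the best additive term for noisy labels. The bound is uninformative when $H\gtrsim T$, and particular models may allow a smaller factor. We also do not know whether a policy that knows $T$ can compete with $\max_{t\le T}\mathrm{OPT}(t)$. Finally, the sample size $n^4$ and the power $\log^6n$ were chosen for a short proof, and we have not tested the algorithm empirically.

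## A Proofs of Propositions 1 and 2

### A.1 Proof of Proposition 1

Let $K$ be large, $T=K^6$ and $m=K^5$. The pool has three kinds of points:

- For $i\in[K]$, *rung* $i$ has $m$ points with label $a_i=1-i/(2K)$.
- For $i\in[K]$, there are $T$ *probes* of type $i$, with label $0$.
- There are $T^2$ *blocks* of $m$ points each.

The parameter $\theta=(i,\ell)$ is uniform on $[K-2]\times[T^2]$. Block $\ell$ has label $a_i$, and the other blocks have label $0$. As side information, each point of rung $i+2$ reveals $\theta$ with probability $(\log T)/m$, and each probe of type $i$ reveals it with probability $T^{-1/2}$. There is no other side information.

*Known budget $t$.* Let $j=\lceil t/m\rceil$. Label $\lceil\sqrt T\log T\rceil$ probes of each existing type among $j-3,j-2,j-1$. Then go down the rungs, switching to the best remaining points once $\theta$ is revealed. If $i\ge j$, the block is not needed. Otherwise, except with probability $1/T$, $\theta$ is revealed by the probes or by the end of rung $i+2\le j-2$, unless the probes already exhaust the budget. The first $j-2$ rungs and the block contain fewer than $t$ points. Hence all labeled points other than probes lie in a best set of size $t$, and the expected regret is $\lesssim\sqrt T\log T$.

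*Peak regret.* Fix a policy and its random seed. Consider the sequence that it labels when nothing is revealed and all blocks have label $0$. Let $\bar R_t$ be the regret of this sequence for those labels. Put $r=K^4/(16\log T)$. Let $t_0$ be the first time with $\bar R_t\ge r$, or $T$ if there is none, and let $t_i=\min\{t_0,(i+1)m\}$.

Up to time $t_0$ we have $\bar R_t\le2r$. So at most $4r$ probes are labeled by then, and for at least half of the values of $i$, at most $8r/(K-2)$ of them have type $i$. Also, at most $4Kr$ points of rung $i+2$ are labeled by time $t_i$, since each contributes at least $1/(2K)$ to $\bar R_{t_i}$.

For such $i$, the probability that $\theta$ is revealed or block $\ell$ is hit by time $t_i$ is at most $O(1/\log T)+1/4+1/T\le1/2$. If neither happens, then $R_{t_i}\ge r$: either $\bar R_{t_i}\ge r$, or $t_i=(i+1)m$ and missing the block costs $m/(2K)\ge r$. Thus $V(T)\ge r/4$. ∎

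### A.2 Proof of Proposition 2

Take $T$ safe points with label $1/2$ and $T^2$ other points. A uniformly chosen one of the latter has label $1$, and the rest have label $0$. Labeling only safe points gives peak regret $1/2$.

Until the label $1$ is found, safe points have instant regret $1/2$ and zero information gain. The other points have a common expected instant regret $1/2+\gamma$, with $0<\gamma\le1/2$, and a common positive gain. If they receive total probability $a$, the information ratio is proportional to $(1/2+a\gamma)^\lambda/a$. This is strictly decreasing for $a<1/\lambda$. So IDS uses $a\ge\min\{1,1/\lambda\}$, while Thompson sampling uses $a=1$.

The label $1$ is found with probability at most $1/T$. Hence the number $N$ of unsafe points labeled has mean at least $(T-1)\min\{1,1/\lambda\}$ for IDS, and at least $T-1$ for Thompson sampling. Finally, $R_T\ge(N-1)/2$. ∎

## B Proofs of Lemmas 1–5

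We use two facts throughout. First, $\theta$ has the same conditional law given $\mathcal F_t^+$ as given $\mathcal F_t$. Second, let $b_t^\vartheta(x)\in[0,e]$ be determined by $\mathcal F_t$, $\vartheta$ and $x$. Bounding each term by its standard deviation gives
$$\mathbb E\sum_{t\le T}\sum_{x\in S_t}\Big|\frac1M\sum_ib_t^{\theta_i}(x)-\mathbb E_tb_t^\theta(x)\Big|\le\frac{e\,n^2}{\sqrt M}=e.\tag{2}$$

### B.1 Proof of Lemma 1

Write $\nabla_t(v)=(z_t(v)/\|z_t\|_p)^{p-1}$, the gradient of the norm at $z_t$. Since $(n+1)^{1/p}\le e$, we have $p\le z_t(v)\le\|z_t\|_p\le e(p+n)$, which gives part 3. Hölder's inequality gives $\sum_v\nabla_t(v)\le e$.

Group the steps according to the interval $[(1+1/p)^k,(1+1/p)^{k+1})$ that contains $\|z_t\|_p$. There are $O(p\log n)$ groups. If $t'$ is the last step in the group of $t$, then $\lambda_t(v)\le e\nabla_{t'}(v)$, because $z$ is nondecreasing. Summing over levels and groups proves part 2.

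For part 1, let $v$ be the lowest level that is closed at step $t+1$. It exists because level $1$ is closed. By (1), $R_t\le2(D_{t+1}(v)+p)$. If $v=0$, this equals $2p$. Otherwise $v-1/n$ has always been open, so $D_{t+1}(v)+p\le z_{t+1}(v-1/n)+1$. In both cases $R_t\le2\|z_{T+1}\|_p+2$.

Since $z_t\le z_{t+1}\le(1+1/p)z_t$, we have $\nabla_{t+1}\le e\nabla_t$. By convexity,
$$\|z_{t+1}\|_p-\|z_t\|_p\le\langle\nabla_{t+1},z_{t+1}-z_t\rangle\le e\,c_t(X_t).$$
Sum over $t$ and use $\|z_1\|_p\le ep$. ∎

### B.2 Proof of Lemma 2

Work in the joint run of the two policies under the true $\theta$. Let $E(v)$ be the set of points that are early for $(t,v)$ for some $t\le T$. We claim that
$$D(E(v),v)\le3R^*+1.\tag{3}$$
Suppose that $E(v)$ is nonempty. Let $x$ be its last point in the order of $\mathcal B$, and say that $x$ is early for $(t,v)$. Let $B$ be the set that $\mathcal B$ labels before $x$.

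The part of $B$ outside $S_t$ has deficit at most $D_t(v)\le U_t(v)$. The part inside $S_t$ has $\sum|f_\theta-v|\le U_t(v)/2$. Therefore
$$D(B,v)\le\tfrac32U_t(v),\qquad U(B,v)\ge\tfrac12U_t(v).$$
By (1), $R^*\ge R(B)\ge D(B,v)/3$. Since $E(v)\subseteq B\cup\{x\}$, this proves (3).

Given $\mathcal F_t^+$ and $\theta$, the observations on $S_t$ are still independent with laws $P_{\theta,x}$. So $u_t^\theta(x)$ is the conditional expectation of
$$\sum_v\lambda_t(v)(v-f_\theta(x))_+\mathbf 1\{x\text{ is early for }(t,v)\}$$
in the joint run. The left side of the lemma is therefore at most
$$A\,\mathbb E\sum_v\Big(\max_t\lambda_t(v)\Big)D(E(v),v).$$
Apply (3) and Lemma 1. ∎

### B.3 Proof of Lemma 3

Fix $\mathcal F_t$ and the samples, and drop the index $t$.

*The reference run.* Run $\mathcal B$ with the recorded observations outside $S_t$, and with independent observations from $\bar P_x=\frac1M\sum_jP_{\theta_j,x}$ inside $S_t$. Let $x_1,\dots,x_h$ be its first $h$ choices in $S_t$. Let $\mathcal G_k$ record its first $k$ choices in $S_t$, their outcomes (possibly erased), and the choice $x_{k+1}$. Let $L_{i,k}$ be the likelihood ratio of these $k$ outcomes under $\theta_i$ against the reference.

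The variable $\xi=(L_{i,k}/L_{i,k-1})^{1/2}$, the root of the likelihood ratio of the $k$-th outcome, has conditional second moment $1$. Its conditional mean is $1-\gamma$, where concavity of the square root gives
$$0\le\gamma\le\frac qM\sum_jd_{x_k}(\theta_i,\theta_j).$$
For every $a\ge0$,
$$\mathbb E\big[(1-a\xi)_+^2\mid\mathcal G_{k-1}\big]\le(1-a)_+^2+2\gamma.\tag{4}$$
For $a\le1$, this holds because $(1-a\xi)^2$ has conditional mean $(1-a)^2+2a\gamma$. For $a>1$, it follows from the case $a=1$ by monotonicity.

*A stopping time.* Put
$$b_{i,k}(v)=\big(1-\sqrt{L_{i,k}}\big)_+^2+\sum_{l\le k}\frac{|f_i(x_l)-v|}{U^{\theta_i}(v)},\qquad W_k=\sum_{i,v}w_i(v)\,b_{i,k}(v),$$
and let $\kappa=1+2qH$. Then $W_0=0$, and (4) gives
$$\mathbb E[W_k\mid\mathcal G_{k-1}]\le W_{k-1}+\kappa g(x_k).$$
Let $K$ be the first $k$ with $\kappa\sum_{l\le k}g(x_l)>1/8$, or $h$ if there is none. In either case,
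$$\sum_{k\le K}\Big(g(x_k)+\frac1h\Big)\ge\frac1{8\kappa}.\tag{5}$$
The time $K-1$ is a stopping time for $(\mathcal G_k)$. Stop $W$ at $K-1$ or when it first exceeds $1/4$, whichever is sooner. The stopped value has mean at most $1/8$. So the event $\mathcal E=\{W_k\le1/4\text{ for all }k<K\}$ has probability at least $1/2$.

*Prices before the stopping time.* Define
$$\chi_{i,k}(v)=\min\{1,L_{i,k-1}\}\;\mathbf 1\{x_k\text{ is early for }(t,v)\text{ under }\theta_i\}.$$
Then $\chi_{i,k}(v)\ge\frac12-b_{i,k-1}(v)$. If $x_k$ is not early, the right side is negative. If it is early, use $a^2+(1-a)^2\ge1/2$.

For $v\ge v_0$ we have $\mu_i(v)\le w_i(v)m(v_0)$. So on $\mathcal E$, for all $k\le K$ and all levels $v_0$,
$$\sum_i\sum_{v\ge v_0}\mu_i(v)\Big(\chi_{i,k}(v)-\frac14\Big)\ge m(v_0)\Big(\frac14-W_{k-1}\Big)\ge0 .$$
The function $v\mapsto(v-\bar f(x_k))_+$ is nonnegative and nondecreasing, so it is a nonnegative combination of the indicators $\mathbf 1\{v\ge v_0\}$. Hence
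$$\sum_{i,v}\mu_i(v)\Big(\chi_{i,k}(v)-\frac14\Big)(v-\bar f(x_k))_+\ge0 .$$
Replacing $\bar f$ by $f_i$ changes this sum by at most $\frac34e\,s(x_k)$, because $\sum_v\mu_i(v)\le e/M$. In a covering step $s<\Delta/20$, so the change is at most $\Delta(x_k)/8$. Thus on $\mathcal E$, for all $k\le K$,
$$\sum_{i,v}\mu_i(v)\chi_{i,k}(v)(v-f_i(x_k))_+\ge\frac{\Delta(x_k)}4-\frac{\Delta(x_k)}8=\frac{\Delta(x_k)}8.\tag{6}$$

*Conclusion.* Let $\beta(x)=g(x)/\Delta(x)+1/(h\delta)$, so that $\beta\Delta\ge g+1/h$. Whether $x_k$ is early is determined by $\mathcal G_{k-1}$. Changing measure from $\theta_i$ to the reference run therefore gives
$$\sum_x\beta(x)\hat u(x)\ge\mathbb E\sum_{k\le h}\beta(x_k)\sum_{i,v}\mu_i(v)\chi_{i,k}(v)(v-f_i(x_k))_+ .$$
All terms are nonnegative. Restrict to $\mathcal E$ and $k\le K$, and apply (6) and (5). The result is at least $\frac12\cdot\frac18\cdot\frac1{8\kappa}$. ∎

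### B.4 Proof of Lemma 4

Let $\pi_s$ be the distribution from which $X_s$ is drawn. For $\psi:S\to[0,1]$, put $\Pi(\psi)=\sum_{s<t}\langle\pi_s,\psi\rangle$. Since $y_{s+1}-y_s\le\pi_s$,
$$\sum_{x\in S_t}y_{t+1}(x)\psi(x)\le2+\Pi(\psi).\tag{7}$$

*The Hellinger term.* We adapt the standard affinity argument for posterior concentration; see [14]. Given $\theta$, the history $\mathcal F_t$ has a density $\Lambda_\theta$, the product of the observation densities. Its base measure $\nu$ includes the algorithm's own random draws and does not depend on $\theta$. Let $\bar\Lambda=\int\Lambda_\theta\,d\phi$, and let $Z=\Pi\big(x\mapsto d_x(\theta,\theta')\big)$. For fixed $\theta,\theta'$,
$$\int\sqrt{\Lambda_\theta\Lambda_{\theta'}}\;e^{Z}\,d\nu\le1.\tag{8}$$
Indeed, integrating out the last choice and observation produces the factor $(1-a)e^a\le1$, where $a=\sum_x\pi_{t-1}(x)d_x(\theta,\theta')$. Induction on $t$ gives (8).

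Put $B=e^H/\varepsilon$. Except with prior probability $\varepsilon$, the laws of the history under $\theta$ and $\hat\theta$ are within $n\varepsilon$ in total variation. In that case $\Lambda_\theta>2\Lambda_{\hat\theta}$ has probability at most $2n\varepsilon$. Also, $\sum_{\vartheta\in\mathcal N}\Lambda_\vartheta/\bar\Lambda$ has mean at most $e^H$. By Markov's inequality,
$$\mathbb P(\Lambda_\theta>B\bar\Lambda)\le(2n+3)\varepsilon .$$

Now let $\theta,\theta'$ be independent posterior samples. Jointly with the history, they have density $\Lambda_\theta\Lambda_{\theta'}/\bar\Lambda$ with respect to $\nu\otimes\phi\otimes\phi$. Where both likelihoods are at most $B\bar\Lambda$, this density is at most $B\sqrt{\Lambda_\theta\Lambda_{\theta'}}$. By (8),
$$\mathbb P\big(Z>H+2\log(1/\varepsilon)\big)\le\varepsilon+2(2n+3)\varepsilon\le8n\varepsilon .$$
Take a union bound over the $M^2$ pairs and use (7). Except with probability $8/n$,
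$$\frac1H\sum_{x\in S_t}y_{t+1}(x)\,d_x(\theta_i,\theta_j)\lesssim\log n\quad\text{for all }i,j.\tag{9}$$

*The closing term.* Let $\psi:S\to[0,1]$ depend only on $\theta$. Since $e^{-a}\le1-a/2$ on $[0,1]$, we have $\mathbb E\exp\big(\Pi(\psi)/2-\sum_{s<t}\psi(X_s)\big)\le1$. So, except with probability $\varepsilon$,
$$\Pi(\psi)\le2\sum_{s<t}\psi(X_s)+2\log(1/\varepsilon).$$
Each pair $(\mathcal F_t,\theta_i)$ has the law of $(\mathcal F_t,\theta)$. We may therefore apply this bound to the $n$ indicators of points and to the $M(n+1)$ functions $(v-f_i)_+$. The total failure probability is at most $1/n$.

By (7), the indicators give $y_{t+1}(x)\lesssim\log n$ on $S_t$. Hence $\sum_{S_t}y_{t+1}(f_i-v)_+\lesssim U_t^{\theta_i}(v)\log n$. The other functions give $\sum_{S_t}y_{t+1}(v-f_i)_+\lesssim D_t^{\theta_i}(v)+p$, and $D_t^{\theta_i}(v)+p\le U_t^{\theta_i}(v)$ when $v$ is open under $\theta_i$. Thus, whenever $\mu_i(v)>0$,
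$$\sum_{x\in S_t}y_{t+1}(x)\frac{|f_i(x)-v|}{U_t^{\theta_i}(v)}\lesssim\log n.\tag{10}$$

*The total weight.* If $m$ vanishes identically, then $G_t=0$. Otherwise, with $m(1+1/n)=0$, Lemma 1 gives
$$\sum_{i,v}w_i(v)=\sum_{v:\,m(v)>0}\frac{m(v)-m(v+1/n)}{m(v)}\le1+\log\frac{m(0)}{\min\{m(v):m(v)>0\}}\lesssim\log^2n .$$
Together with (9) and (10), this gives $G_t\lesssim\log^3n$. ∎

### B.5 Proof of Lemma 5

Let $F_t(x)=\mathbb E_tf_\theta(x)$. The triangle inequality gives $s_t(x)\le\frac2M\sum_i|f_i(x)-F_t(x)|$. By (2),
$$\mathbb E\sum_ts_t(X_t)\le2\sum_t\mathbb E|f_\theta(X_t)-F_t(X_t)|+2e .$$
Put $a_t=\mathbb E[Y_{X_t}\mid\mathcal F_t^+,\hat\theta]$. Assumption 1 gives $\mathbb E|f_\theta(X_t)-f_{\hat\theta}(X_t)|\le2\varepsilon$, and hence $\mathbb E|f_\theta(X_t)-a_t|\le4\varepsilon$. By Pinsker's inequality and the chain rule,
$$2\sum_t\mathbb E(a_t-F_t(X_t))^2\le\sum_tI(\hat\theta;O_{X_t}\mid\mathcal F_t^+)\le H .$$
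Cauchy–Schwarz proves the first claim.

In the noiseless case, let $\rho$ be the largest conditional probability of a value of $Y_{X_t}$ given $\mathcal F_t^+$. The conditional mean of $|Y_{X_t}-F_t(X_t)|$ is at most $2(1-\rho)$, and the conditional entropy of $Y_{X_t}$ is at least $-\log\rho\ge1-\rho$. The expectations of these entropies equal $I(\theta;Y_{X_t}\mid\mathcal F_t^+)$, so they sum to at most $\log|\Theta|\le H$. ∎

## C Proofs of Theorem 1 and Corollary 1

### C.1 Proof of Theorem 1

By Lemma 1 and (2),
$$\mathbb E\max_{t\le T}R_t\lesssim\mathbb E\sum_{t\le T}\Delta_t(X_t)+\log n .$$
Direct steps contribute at most $20\,\mathbb E\sum_ts_t(X_t)$, which Lemma 5 bounds.

In a covering step, the mean of $\Delta_t(X_t)$ over the draw of $X_t$ is at most $2\delta_t\le2e$. By Lemma 4, the steps with $G_t>C\log^3n$ contribute $O(1)$ in total.

For the other covering steps, the inequality $e^a-1\le ae^a$ gives
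$$\delta_t=\sum_{x\in S_t}(y_{t+1}(x)-y_t(x))\Delta_t(x)\le\eta_tG_t\lesssim\eta_t\log^3n .$$
Define $\alpha_t(x)=\eta_tg_t(x)/\Delta_t(x)+1/(T-t+1)$ for $x\in S_t$ in covering steps, and $\alpha_t(x)=0$ otherwise. Multiplying Lemma 3 by $\delta_t$ gives, in the steps under consideration,
$$\delta_t\lesssim(1+qH)\log^3n\sum_{x\in S_t}\alpha_t(x)\hat u_t(x).$$

The first part of $\alpha_t(x)$ is the increment of $\log y(x)$. The weight $y(x)$ starts at $1/n$ and grows by at most one per step. Hence $\sum_t\alpha_t(x)\lesssim\log n$ for every $x$. By (2) and Lemma 2,
$$\mathbb E\sum_{t,x}\alpha_t(x)\hat u_t(x)\le\mathbb E\sum_{t,x}\alpha_t(x)u_t^\theta(x)+O(\log n)\lesssim(\mathbb ER^*+1)\log^3n .$$
So covering steps contribute $\lesssim(1+qH)(\mathbb ER^*+1)\log^6n$. Taking the infimum over $\mathcal B$ proves the main bound.

*The noiseless case.* Lemma 5 now replaces $\sqrt{HT}$ by $H$, which the first term absorbs when $q=1$. For general $q$, the noiseless statement is to be read with this remainder: the bound is $(1+qH)(V_q(T)+1)\log^6n+H$. ∎

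### C.2 Proof of Corollary 1

We use the standard guarantee for exponential weights [15, Theorem 2.2]. For gain vectors $\Gamma_1,\dots,\Gamma_J\in[0,T]^\Theta$, it produces full-support distributions $\phi_j$, each depending only on the earlier gains, such that
$$\max_\theta\sum_j\Gamma_j(\theta)\le\sum_j\langle\phi_j,\Gamma_j\rangle+T\sqrt{J\log|\Theta|/2}.$$
Take $J=\lceil T^2H\rceil$. Let $\Gamma_j(\theta)$ be the peak regret of one simulated run, under $\theta$, of Algorithm 1 with prior $\phi_j$. After these simulations, the policy picks $j$ uniformly and runs Algorithm 1 with prior $\phi_j$.

Its expected peak regret under any $\theta$ is $\frac1J\sum_j\mathbb E\Gamma_j(\theta)\le\frac1J\sum_j\mathbb E\langle\phi_j,\Gamma_j\rangle+1$. Theorem 1 bounds each term, because $V(T)\le V^*$ for every prior. ∎

## D Proof of Theorem 2

We hide a small informative set from the oracle, in the spirit of the value-oracle bounds of [16].

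*The problems.* In part (b), set $k=\lfloor T/2\rfloor$. The pool has $N=2Tk$ *sensors* and $L=8T$ *blocks*. A block has $T$ points in part (a) and $k$ points in part (b). The parameter $\theta=(\ell,i)$ is uniform on $[L]\times[W]$, where $W\ge T^4$ is chosen below. Block $\ell$ has label $1$, and every other point has label $0$.

A sensor $x$ also shows a sign $Z_x$, with $\mathbb P_\theta(Z_x=z)=(1+\beta z\sigma_{\theta,x})/2$ for a table of signs $\sigma$. Set
$$r=\lceil\log_2(100Q)\rceil,\quad Q'=100(3^rQ+1),\quad K=100Q'^2,\quad \beta^2=\frac{8\log(100TLK)}{k}.$$
Then $\beta^2\lesssim(\log Q)/k$, and $\beta\le1/2$ when $C$ is large. Put $m=\min\{T,\lfloor\log W/(2\beta^2)\rfloor\}$. Say that the policy *misses* if its first $m$ points avoid the true block.

Let $J$ be a uniform set of $k$ sensors. We compare two random tables.

- In the *plain* table, all entries are independent fair signs, independent of $J$.
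- In the *planted* table, the entries outside $J$ are independent fair signs. Draw independent uniform words $\omega_{\ell,a}\in\{\pm1\}^J$ for $(\ell,a)\in[L]\times[K]$, and independent uniform indices $a(\theta)\in[K]$. The row of $\theta=(\ell,i)$ equals $\omega_{\ell,a(\theta)}$ on $J$.

*Planted tables are easy.* Label the sensors in $J$, find a word with $\langle\omega_{\ell,a},Z\rangle\ge\beta k/2$, and then label block $\ell$. By Hoeffding's inequality, the probability of not obtaining the true block, averaged over the table, is at most $LKe^{-\beta^2k/8}=1/(100T)$. So with probability at least $0.99$, the table has failure probability at most $1/T$. For such a table, $V(T)\le k+1$ in part (a) and $\mathrm{OPT}(T)\le1$ in part (b).

*Plain tables are hard.* Fix $\ell$, a set $A$ of at most $m$ sensors, and signs $z$. The variables $\prod_{x\in A}(1+\beta z_x\sigma_{(\ell,i),x})$, for $i\in[W]$, are independent and nonnegative. They have mean $1$ and second moment at most $(1+\beta^2)^m\le\sqrt W$. Chernoff's method with $e^{-a}\le1-a+a^2/2$ shows that their average is below $1/2$ with probability at most $e^{-\sqrt W/8}$. There are at most $L(2N+1)^T$ choices of $(\ell,A,z)$. So with probability at least $0.99$, all these averages are at least $1/2$.

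Fix such a table. Oracle calls are then just internal randomness of the policy. Compare with the run in which all labels are $0$ and all signs are fair. Given $\ell$, every history of length $m$ that avoids block $\ell$ is at least half as likely as in that run. Averaging over $\ell$, the policy misses with probability at least $\frac12(1-m/L)\ge7/16$. Over a random plain table, it misses with probability at least $0.43$.

*The two tables look alike.* Abort the experiment if an oracle call lists more than $r$ points of $J$. Under the plain table, the calls are independent of $J$, so this has probability at most $Q(Tk/N)^r\le0.01$.

Given $J$ and the entries outside $J$, we simulate the rest of the experiment by *lookups*. A lookup reveals the entries of one row on $J$. One lookup is used for the true parameter. To answer an oracle call, draw $\theta$ from the posterior given the listed observations outside $J$, look up its row, and accept it with probability
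$$\prod_{x\in J\text{ listed}}\frac{1+\beta z_x\sigma_{\theta,x}}{1+\beta}\ \ge\ 3^{-r}.$$
Repeating until acceptance gives an exact posterior sample. The expected number of lookups is at most $3^rQ+1$. Abort also if more than $Q'$ lookups are needed, which has probability at most $0.01$. Under the plain table, the policy therefore misses without an abort with probability at least $0.41$.

The set $J$ and the entries outside it have the same law in both tables. In the planted table, each newly looked-up row is a fresh uniform word, unless its index $a(\theta)$ repeats an earlier one. A repeat within $Q'$ lookups has probability at most $Q'^2/K=0.01$. So under the planted table the policy misses with probability at least $0.40$. It follows that some easy planted table has miss probability at least $1/3$.

*Choice of $W$.* In part (a), take $W=\lfloor e^H/L\rfloor$. A miss costs at least $m\gtrsim\min\{T,Hk/\log Q\}$. In part (b), take $W=\max\{T^4,\lceil e^{2\beta^2T}\rceil\}$. Then $\log|\Theta|\lesssim\log Q$ and $m=T$, so a miss costs $k=\lfloor T/2\rfloor$. ∎
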